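# Agnostic Learning with Exact Individual Fairness Among the People Served

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification in which a learner receives $n$ labeled examples and then serves $T$ further i.i.d. individuals, one at a time. The learner knows $T$ and may remember its past decisions. We require the Lipschitz condition of individual fairness to hold exactly for every pair of people served. The fair metric and the data distribution are arbitrary.

For a finite model class $\mathcal F$, the minimax expected excess error over the best fair member of $\mathcal F$ is of order $\min\{1,\sqrt{\log|\mathcal F|/n}+T\log|\mathcal F|/n^2\}$. A gradient boosting algorithm attains the same $\sqrt T$ sample size, up to logarithms, for ensembles of bounded weight over a finite set of weak learners. If the benchmark must have Lipschitz constant $c/\log^2 n$, the dependence on $T$ disappears: a policy running in time polynomial in $n$, $T$ and $|\mathcal F|$ has excess error $O(\sqrt{\log|\mathcal F|/n})$. A growing slack is necessary. Against $\lambda$-Lipschitz benchmarks, an excess error of $e^{-14/\lambda}$ can persist over long horizons, however large $n$ is.

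## 1 Introduction

A model for lending or hiring is trained once and then applied to many more people than it was trained on. Individual fairness (Dwork et al., 2012) asks that similar people receive similar decisions. The people with the strongest claim to this guarantee are those on whom the model is used, and almost none of them are in the training set.

Vargo et al. (2021) brought individual fairness to non-smooth models, such as boosted trees, by comparing training examples only with one another. They relate this in-sample criterion to its population version at the rate $n^{-1/(2D)}$ in dimension $D$, assuming Lipschitz losses and a density lower bound. They regard the exponential dependence on $D$ as the price of the approach. Rothblum and Yona (2018) obtain dimension-free rates, but protect only most *pairs* of people. This is a weak guarantee in high dimension, where most pairs are dissimilar anyway.

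We keep the idea of comparing only real individuals, and apply it to the people served. We ask how much data is needed to treat all of them fairly while being as accurate as the best fair model. The labels may be biased, so the most accurate model may be unfair. Our contributions, for i.i.d. arrivals and a known horizon $T$, are as follows.

1. We determine the minimax excess error for finite classes, up to constant factors. The required sample size grows as $\sqrt T$, with no dependence on the dimension of the metric. For ensembles of bounded weight, gradient boosting achieves this dependence up to logarithms.
2. We remove the dependence on $T$ when the benchmark is fairer than required by a factor of order $\log^2 n$. For finite classes, the excess error is then that of ordinary agnostic learning.
3. We show that no constant factor suffices. Any rate polynomial in $n$ and uniform in $T$ needs a factor of order at least $\log n$.

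## 2 Enforcing exact individual fairness in gradient boosting

Let $\mathcal X$ be a measurable space with a measurable pseudometric $d$, the *fair metric*. Let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$. A model is a measurable function $f:\mathcal X\to[0,1]$, read as the probability of predicting 1. Its error is $R(f)=\mathbb E|f(X)-Y|$. We write $[a]_b^{b'}$ for the point of $[b,b']$ nearest to $a$. The letters $c,C$ denote positive absolute constants.

### 2.1 Fairness among the people served

A *policy* knows $d$, the model class and $T$, and receives $n$ independent examples $(X_i,Y_i)\sim P$. Further independent examples $(x_t,y_t)\sim P$, $t\le T$, then arrive. The policy sees $x_t$ and must choose $u_t\in[0,1]$ before the next arrival. It never sees $y_t$. Its error is
$$R_T=\mathbb E\,\frac1T\sum_{t\le T}|u_t-y_t|.$$

**Definition 2.1.** A policy is *exactly fair* if, for all inputs and all outcomes of its randomness,
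$$|u_s-u_t|\le d(x_s,x_t)\quad\text{for all }s,t\le T.\tag{1}$$
A model $h$ is *$(\lambda,\gamma)$-fair* if $|h(x)-h(x')|\le\lambda d(x,x')+\gamma$ for all $x,x'$ in some set of $\mu$-measure one. We say *$\lambda$-fair* when $\gamma=0$, and *fair* when also $\lambda=1$.

Condition (1) makes the certificate of Vargo et al. automatic on the people served. Their adversary moves mass between individuals, keeping labels, at mean squared distance at most $\epsilon$. By Cauchy–Schwarz, it raises the average loss by at most $\sqrt\epsilon$.

The benchmark $h$ need only be fair on the population. This matters for trees, which are discontinuous on the ambient space. It is also the source of the difficulty. The learner does not know which models are fair, and its early decisions cannot be withdrawn once it finds out.

### 2.2 Functional gradient descent followed by clipping

Any model $f$ can be deployed so that (1) holds. Define
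$$f_t(z)=[f(z)]_{\underline g_t(z)}^{g_t(z)},\qquad u_t=f_{t-1}(x_t),\tag{2}$$
where
$$\underline g_t(z)=\max\{0,\max_{s\le t}(u_s-d(z,x_s))\},\qquad g_t(z)=\min\{1,\min_{s\le t}(u_s+d(z,x_s))\}.$$
By induction and the triangle inequality, $\underline g_t\le g_t$ and (1) holds. We call this *clipping*. The function $g_t$ is 1-Lipschitz and nonincreasing in $t$, and $g_t(x_s)=u_s$ for $s\le t$.

It remains to train a model that clipping will barely change. Let $\mathcal H$ be a finite set of at least two weak learners $\mathcal X\to[-1,1]$, closed under negation. Trees of bounded depth with binned thresholds and $\pm1$ leaves are an example. For $B\ge1$, let $\mathcal F_B=B\operatorname{conv}(\mathcal H)$. Given $\gamma\in(0,1]$, put $\tau=\gamma^2/\log(1+n^2)$ and
$$J(f)=\frac1n\sum_i\sqrt{(f(X_i)-Y_i)^2+\gamma^2}+\frac\tau\gamma\log\Big(1+\sum_{i,j}e^{(f(X_i)-f(X_j)-d(X_i,X_j)-\gamma)/\tau}\Big).$$
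Like the cost function of Vargo et al., $J$ depends only on the values of $f$ at the training points.

> **Algorithm 1: Exactly fair gradient boosting**
>
> 1. Set $f=0$ and $I=\lceil40B^2\log(1+n^2)/\gamma^4\rceil$.
> 2. For $k=0,\dots,I-1$, find $b\in\mathcal H$ minimizing $\sum_i b(X_i)\,\partial J/\partial f(X_i)$, and set $f\leftarrow\frac{k}{k+2}f+\frac{2}{k+2}Bb$.
> 3. Deploy $\hat f=[f]_0^1$ by clipping.

**Padding.** Our analyses assume $T\ge n$, which costs only a constant factor in the sample size. Given $n$ spare training inputs, run the policy with horizon $T+n$. Assign the real arrivals to a uniformly random set of $T$ slots, and fill the other slots with the spare inputs. The resulting sequence is i.i.d. and independent of the chosen set, so the error on the real arrivals equals $R_{T+n}$. All our algorithms include this step when $T<n$.

### 2.3 Related work

**Individual fairness out of sample.** Dwork et al. (2012) and Petersen et al. (2021) optimize over a population that is given in advance. Yurochkin et al. (2020) and Vargo et al. (2021) control an average adversarial loss. Rothblum and Yona (2018) bound the probability that a random pair is treated unfairly. Applying their bound to all $T^2$ pairs needs a sample much larger than $T$. Their hardness result for perfect fairness concerns a fixed classifier, and does not apply to policies with memory.

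Condition (1) is the *fairness across time* of Gupta and Kamble (2021). They show that it typically forces linear regret when the utility must be learned during deployment. Lange et al. (2026) give agnostic guarantees for the related goal of adversarial robustness, under Gaussian data.

**Techniques.** Gergatsouli et al. (2020) use clipping in random order to restore monotonicity while preserving the mean. Our Lemma A.1 is a Lipschitz analogue, and its pairing argument resembles Veldt's (2024) analysis of random greedy vertex cover. For other correction procedures, see Jha and Raskhodnikova (2013) and Lange and Vasilyan (2023). The birthday argument on a matching of violations comes from monotonicity testing (Fischer et al., 2002).

Section 4 draws on random partitions and Lipschitz extension (Bartal, 1996; Lee and Naor, 2005), the sparse vector technique (Dwork et al., 2009), exponential weights (Freund and Schapire, 1997) and stability (Bousquet and Elisseeff, 2002). Online tree embeddings (Indyk et al., 2010) have distortion that grows with the number of arrivals, which is the dependence we must avoid. The proof of Theorem 3.4 combines diamond graphs (Imase and Waxman, 1991) with an argument from one-way trading (El-Yaniv et al., 2001).

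## 3 Theoretical results

Throughout, $n\ge2$ and $\mathcal F$ is a finite class of at least two models. All proofs are in Appendix A. We begin with benchmarks that obey the same constraint as the policy.

**Theorem 3.1 (square-root law).**

(a) *For every $(\mathcal X,d)$, $\mathcal F$, $n$ and $T$, there is an exactly fair policy such that, for every $P$ and every fair $h\in\mathcal F$,*
$$R_T\le R(h)+C\sqrt{\frac{\log|\mathcal F|}{n}}+C\,\frac{T\log|\mathcal F|}{n^2}.$$

(b) *For all $m\ge1$, $n$ and $T$, there are a finite pseudometric space and a class of $2^m$ models with the following property. For every exactly fair policy, some $P$ and some fair $h$ in the class satisfy*
$$R_T\ge R(h)+c\min\Big\{1,\sqrt{\frac mn}+\frac{mT}{n^2}\Big\}.$$

For small $\eta$, the worst-case sample complexity of excess error $\eta$ is therefore
$$\Theta\Big(\frac{\log|\mathcal F|}{\eta^2}+\sqrt{\frac{T\log|\mathcal F|}{\eta}}\Big).$$
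Exact fairness does not worsen the usual rate until $T$ is of order $n^{3/2}/\sqrt{\log|\mathcal F|}$. The training set does not need to cover the input space. Its $n^2$ pairs only need to expose the models that would produce many disjoint conflicts among $T$ people.

**Theorem 3.2 (boosting).** *Algorithm 1 is exactly fair. For every $P$ and every $(1,\gamma)$-fair model $h\in\mathcal F_B$,*
$$R_T\le R(h)+C\Big(\gamma+B\sqrt{\frac{\log|\mathcal H|}{n}}+\frac{B^2(T+n)\log(T+n)\log|\mathcal H|}{\gamma^2n^2}\Big).$$

The accuracy bound assumes that step 2 finds the best weak learner. Fairness holds whether or not it does.

By Theorem 3.1(b), a fixed sample cannot support arbitrarily long deployments. Our main result is that it can, once the benchmark has polylogarithmic slack.

**Theorem 3.3 (no dependence on the horizon).** *For every $(\mathcal X,d)$, $\mathcal F$, $n$ and $T$, there is an exactly fair policy such that, for every $P$ and every $(c/\log^2n)$-fair model $h$,*
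$$R_T\le R(h)+\min_{f\in\mathcal F}\|f-h\|_{L^1(\mu)}+C\sqrt{\frac{\log|\mathcal F|}{n}}.$$
*The policy uses $\operatorname{poly}(n,T,|\mathcal F|)$ real operations and evaluations of $d$ and the models.*

The benchmark need not belong to $\mathcal F$, and no member of $\mathcal F$ needs to be fair. For example, let $\mathcal F$ consist of the functions $[\frac Bm\sum_{i\le m}b_i]_0^1$ with $b_i\in\mathcal H$. Sampling the $b_i$ at random shows that every model $h\in\mathcal F_B$ is within $B/\sqrt m$ of $\mathcal F$ in $L^1(\mu)$. Taking $m=\lceil B\sqrt{n/\log|\mathcal H|}\rceil$ gives excess error $O(\sqrt B(\log|\mathcal H|/n)^{1/4})$ over $(c/\log^2n)$-fair ensembles, for every $T$. The running time in this example is exponential in $m$.

**Theorem 3.4 (slack is necessary).** *For every $n$ and $\lambda\in(0,1]$, there are a finite pseudometric space, a class of $\lceil8/\lambda\rceil$ models and a number $T_0$ with the following property. For every $T\ge T_0$ and every exactly fair policy, some $P$ and some $\lambda$-fair $h$ in the class satisfy*
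$$R_T\ge R(h)+e^{-14/\lambda}.$$

The least slack $1/\lambda$ that permits the usual agnostic rate uniformly in $T$ thus lies between $c\log n$ and $C\log^2n$.

## 4 Scaling to arbitrarily long horizons

We now describe the policy of Theorem 3.3. It clips every model separately and mixes the results. A fixed mixture would be fair. However, the right mixture cannot be chosen in advance, because the error of a clipped model depends on conflicts that have not yet appeared. Changing the mixture, on the other hand, may separate similar people who arrive at different times.

We therefore write each model as a sum of $K$ *digits*. The $k$th digit at $z$ has size at most $2^{-k}$. It takes its mixture weights, in a smoothed way, from the epoch in which someone first arrived close enough to $z$ to determine that digit. With $M$ epochs, each digit costs $O(\log M)$ in the Lipschitz constant. We use training points as clocks to make $M$ independent of $T$.

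Split the sample into three equal parts, used for labels, clocks and padding. In this section and in Appendix A.2, $n\ge2$ denotes the size of one part, and $T\ge n$. Set
$$K=\lceil\log_2n\rceil,\quad M=4n,\quad \ell_k=2^{-k},\quad\lambda=\frac1{132K\log(M+1)},\quad\rho=\lambda d.$$
For each $f\in\mathcal F$, simulate clipping (2) with the metric $\rho$, obtaining functions $f_t$ and $g^f_t$. Define
$$q_k(r)=\Big[\frac{(M+1)^{2-16r/\ell_k}-1}{M}\Big]_0^1 .$$
This function is nonincreasing. It equals 1 for $r\le\ell_k/16$ and 0 for $r\ge\ell_k/8$.

**Epochs.** A *clock* consists of a training input $Z$, a scale $k\ge1$ drawn with probability $\ell_k$, and uniform variables $U_1,U_2,\dots$ on $[0,1]$, all independent. There are $n$ clocks.

The arrivals are divided into consecutive *rounds*. A clock *rings* at an arrival $x_t$ of round $i$ if $q_k(\rho(Z,x_t))>U_i$, and it is then discarded. An arrival is *special* if a clock rings, if $t$ is a multiple of $\lceil T/n\rceil$, or if $t=T$. A special arrival is the last of its round.

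Round $i$ consists of two *epochs*. The epoch $E_{2i-1}$ contains its non-special arrivals and may be empty. The epoch $E_{2i}$ contains its special arrival. There are at most $2n$ rounds, hence at most $M$ epochs, and each round has at most $2T/n$ arrivals. Let $t_j$ be the number of arrivals in $E_1,\dots,E_j$.

**Digits.** With $\rho(z,\varnothing)=\infty$, define for $1\le k\le K$
$$p_{kj}(z)=q_k(\rho(z,E_j))\prod_{i<j}\big(1-q_k(\rho(z,E_i))\big),\qquad a^f_{kj}(z)=\big[g^f_{t_j}(z)-\ell_k/2\big]_0^{1-\ell_k}.$$
Put $S^f_0=0$ and
$$S^f_k=\sum_jp_{kj}a^f_{kj},\qquad D^f_j=\sum_{k=1}^Kp_{kj}\,\big(a^f_{kj}-S^f_{k-1}\big).$$
The function $D_j^f$ is the part of model $f$ that is settled in epoch $j$. Dropping the superscript denotes the vector indexed by $\mathcal F$. For probability vectors $w_j$ on $\mathcal F$, the decisions are
$$u_t=\sum_j\langle w_j,D_j(x_t)\rangle.\tag{3}$$

**Weights.** If $x_t$ belongs to round $i$, let $j(t)=2i-1$. This index is known before $x_t$ arrives. Define
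$$V^f_t=f_{t-1}-\sum_{j<j(t)}D^f_j,\qquad A_j=\frac{\#\{t:j(t)>j\}}{T}\,D_j+\frac1T\sum_{t:\,j(t)=j}V_t .$$
The function $A_j$ accounts for the effect of $w_j$ on later rounds and on its own round. Let
$$L_j=\frac1n\sum_{i\le n}(1-2Y_i)A_j(X_i),\qquad W^f_j\propto\exp\Big(-\beta\sum_{i\le j}L^f_i\Big),\qquad\beta=\sqrt{n\log|\mathcal F|},$$
where $W_j$ is normalized to be a probability vector.

> **Algorithm 2: Exactly fair aggregation**
>
> 1. At the start of round $i$, set $w_{2i-1}=W_{2i-2}$.
> 2. When $x_t$ arrives, update the clipped models and check the clocks.
> 3. If $x_t$ is special, compute $L_{2i-1}$ and $L_{2i}$, and set $w_{2i}=W_{2i}$.
> 4. Output (3). If $x_t$ was special, start the next round.

Lemma A.3 shows that every step uses only information available at that time.

## 5 Summary and discussion

For i.i.d. arrivals and a known horizon, comparisons among real individuals suffice for exact fairness and near-optimal accuracy under any fair metric. Without slack, the sample size must grow as the square root of the number of people served. With polylogarithmic slack, it need not grow at all. These results do not contradict the slow rate of Vargo et al., because our policies never estimate the population adversarial risk.

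Our accuracy guarantees hold in expectation, for binary labels, and the policies must store past arrivals. We have not closed the gap between $\log n$ and $\log^2n$ in the slack. We also do not know whether a horizon-free guarantee for ensembles can be obtained with polynomially many calls to a weak learner.

## A Proofs of theoretical results

If $n$ is too small to split as required, the upper bounds hold trivially for large $C$.

### A.1 Upper bounds without slack

**Lemma A.1.** *Let a fixed list $z_1,\dots,z_T$ arrive in uniformly random order, and deploy $f$ by clipping. For every $h$ that is 1-Lipschitz on the list,*
$$\mathbb E\sum_t|u_t-h(x_t)|\le\sum_i|f(z_i)-h(z_i)|.$$

*Proof.* Put $e_t=f_t-h$. Since $f_0=f$ and $f_T(x_t)=u_t$, it suffices to show that $\sum_i|e_t(z_i)|$ is a supermartingale.

Projecting onto two intersecting intervals in turn is the same as projecting onto their intersection. So if $x$ arrives next,
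$$f_{t+1}(z)=[f_t(z)]_{f_t(x)-d(x,z)}^{f_t(x)+d(x,z)} .$$
Values at points already served do not change. A pair $\{x,z\}$ of unserved points causes a change only if, after possibly swapping their names, $a=f_t(x)-f_t(z)-d(x,z)>0$. In that case the arrival of $x$ raises $e_t(z)$ by $a$, and the equally likely arrival of $z$ lowers $e_t(x)$ by $a$.

Since $h$ is 1-Lipschitz, $e_t(x)-e_t(z)\ge a$. Convexity then gives
$$|e_t(z)+a|+|e_t(x)-a|\le|e_t(z)|+|e_t(x)|.$$
Summing over pairs proves the claim. ∎

**Lemma A.2.** *Let $T\ge n$ and $\gamma\ge0$. Let $\hat f$ be a model chosen from the training sample, with $|\hat f(X_i)-\hat f(X_j)|\le d(X_i,X_j)+\gamma$ for all $i,j$. Let $\mathcal G$ be a fixed finite class such that, on any $n+T$ points, some $g\in\mathcal G$ is uniformly within $\gamma$ of $\hat f$. Then clipping $\hat f$ gives*
$$\mathbb E\,\frac1T\sum_t|u_t-\hat f(x_t)|\le8\gamma+\frac{32T(1+\log|\mathcal G|)}{n^2}.$$

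*Proof.* Pool the $N=n+T$ training inputs and arrivals. For $g\in\mathcal G$, join two pooled points when $|g(z)-g(z')|>d(z,z')+3\gamma$. Let $\nu(g)$ be the size of a maximum matching in this graph. Let $\nu^*$ be the largest $\nu(g)$ among those $g$ with no edge inside the training set.

Given the unordered pool, the training set is a uniformly random $n$-subset. It contains a given pair with probability
$$p=\frac{n(n-1)}{N(N-1)}\ge\frac{n^2}{8T^2}.$$
The membership indicators of a uniformly random subset of fixed size are negatively associated (Joag-Dev and Proschan, 1983). In particular, decreasing events on disjoint sets of coordinates have joint probability at most the product of their probabilities. So the training set contains no edge of a given matching of size $k$ with probability at most $e^{-pk}$. Hence $\mathbb P(\nu^*\ge k)\le|\mathcal G|e^{-pk}$, and
$$\mathbb E\nu^*\le(1+\log|\mathcal G|)/p.$$

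Take $g$ within $\gamma$ of $\hat f$ on the pool. It has no edge inside the training set, so $\nu(g)\le\nu^*$. The set $A$ of points missed by a maximum matching spans no edge. Therefore the 1-Lipschitz function
$$h(z)=\big[\min_{z'\in A}(g(z')+d(z,z'))\big]_0^1$$
is within $4\gamma$ of $\hat f$ on $A$. (Take $h=1$ if $A$ is empty.)

Let $\Delta$ be the minimum of $\sum_t|\hat f(x_t)-h'(x_t)|$ over 1-Lipschitz $h'$. We have shown that $\Delta\le4\gamma T+2\nu^*$. Condition on the training sample and the unordered arrivals, and apply Lemma A.1 to a minimizer. The triangle inequality gives $\mathbb E\sum_t|u_t-\hat f(x_t)|\le2\,\mathbb E\Delta$. ∎

*Proof of Theorem 3.1(a).* Let $\hat f$ minimize the training error among the members of $\mathcal F$ that are 1-Lipschitz on the training set, and deploy it by clipping. If there is no such member, deploy a constant. A fair $h\in\mathcal F$ is almost surely feasible, so Hoeffding's maximal inequality gives
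$$\mathbb ER(\hat f)\le R(h)+\sqrt{\log|\mathcal F|/(2n)}.$$
Apply Lemma A.2 with $\mathcal G=\mathcal F$ and $\gamma=0$. Padding adds $O(\log|\mathcal F|/n)$, which the square-root term absorbs whenever the bound is nontrivial. ∎

*Proof of Theorem 3.2.* The function $J$ is convex. Its second derivative along any segment of $\mathcal F_B$, parametrized by $[0,1]$, is at most
$$\frac{4B^2}{\gamma}+\frac{16B^2}{\gamma\tau}\le\Gamma:=\frac{20B^2\log(1+n^2)}{\gamma^3}.$$
Step 2 is the Frank–Wolfe method. Under such a bound, its optimization error after $I$ steps is at most $2\Gamma/(I+2)\le\gamma$ (Jaggi, 2013, Theorem 1).

Write $\hat R$ for the training error. Almost surely $J(h)\le\hat R(h)+2\gamma$, so the final iterate satisfies $J(f)\le\hat R(h)+3\gamma\le4$. Both terms of $J$ are nonnegative. The first gives $\hat R(\hat f)\le\hat R(h)+3\gamma$. The second gives $|\hat f(X_i)-\hat f(X_j)|\le d(X_i,X_j)+5\gamma$. By symmetrization, contraction and the maximal inequality for a finite class,
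$$\mathbb ER(\hat f)\le R(h)+3\gamma+2B\sqrt{2\log|\mathcal H|/n}.$$

Let $m=\lceil2B^2\gamma^{-2}\log(4(n+T))\rceil$, and let $\mathcal G$ consist of the functions $[\frac Bm\sum_{i\le m}b_i]_0^1$ with $b_i\in\mathcal H$. Sample the $b_i$ from the mixture that defines $f$. By Hoeffding's inequality, the result is within $\gamma$ of $\hat f$ on any given $n+T$ points with probability at least $1/2$. Now apply Lemma A.2 with tolerance $5\gamma$ and $\log|\mathcal G|\le m\log|\mathcal H|$. ∎

### A.2 Proof of Theorem 3.3

Write $\Phi^f=g^f_T$, so that $\Phi^f(x_t)=f_{t-1}(x_t)$. Let $m_j=\sum_{k\le K}\ell_kp_{kj}$. Since $\sum_jp_{kj}\le1$, we have $\sum_jm_j\le1$ pointwise. Lipschitz constants in this subsection refer to $\rho$.

**Lemma A.3.**

1. *The function $D_j$ is determined by $E_1,\dots,E_j$, and $0\le D^f_j\le m_j$.*
2. *If $x_t\in E_j$, then $D_i(x_t)=0$ for $i>j$, and $D_j(x_t)$ is known at time $t$.*
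3. *For every arrival, $0\le\Phi^f(x_t)-\sum_jD^f_j(x_t)\le\ell_K$.*

*Proof.* Fix $f$ and omit it from the notation. The functions $g_{t_j}\ge\Phi$ are 1-Lipschitz and agree on $E_j$. Hence
$$p_{kj}(z)>0\ \Longrightarrow\ \rho(z,E_j)<\ell_k/8\ \Longrightarrow\ 0\le g_{t_j}(z)-\Phi(z)\le\ell_k/4.\tag{4}$$

Suppose that $p_{kj}(z)>0$ and $k\ge2$. Since $\ell_k/8=\ell_{k-1}/16$, we have $q_{k-1}(\rho(z,E_j))=1$. So the numbers $p_{k-1,i}(z)$ vanish for $i>j$ and sum to one. This shows that $D_j$ is determined by the first $j$ epochs.

If also $p_{k-1,i}(z)>0$, then (4) gives $|g_{t_j}(z)-g_{t_i}(z)|\le\ell_k/2$. Thus $b=g_{t_j}(z)-\ell_k/2$ and $b'=g_{t_i}(z)-\ell_k$ satisfy $b'\le b\le b'+\ell_k$. It follows that
$$[b']_0^{1-2\ell_k}\le[b]_0^{1-\ell_k}\le[b'+\ell_k]_{\ell_k}^{1-\ell_k}=[b']_0^{1-2\ell_k}+\ell_k .$$
Averaging over $i$ gives
$$p_{kj}(z)>0\ \Longrightarrow\ 0\le a_{kj}(z)-S_{k-1}(z)\le\ell_k.\tag{5}$$
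For $k=1$, (5) is immediate. This proves part 1.

If $x_t\in E_j$, then $q_k(\rho(x_t,E_j))=1$ and $g_{t_j}(x_t)=f_{t-1}(x_t)$, whoever else joins $E_j$. This proves part 2.

It also shows that $\sum_jp_{kj}(x_t)=1$ for every $k$. Therefore $\sum_jD_j(x_t)$ telescopes to $S_K(x_t)$. By (4), each $a_{Kj}(x_t)$ of positive weight lies in $[\Phi(x_t)-\ell_K,\Phi(x_t)]$. This proves part 3. ∎

In particular, Algorithm 2 can be run online with polynomially many operations, and $u_t\in[0,1]$.

**Lemma A.4.** *For any division of the arrivals into at most $M$ consecutive epochs, and any probability vectors $w_j$, the decisions (3) satisfy (1).*

*Proof.* Put $\kappa=64\log(M+1)$. We first show that
$$\sum_j|p_{kj}(z)-p_{kj}(z')|\le\kappa\,\rho(z,z')/\ell_k.\tag{6}$$
Ignore the empty epochs. Interpolate linearly, over unit time, between the vectors $(\rho(z,E_j))_j$ and $(\rho(z',E_j))_j$. Each coordinate $r_j$ moves at speed at most $\rho(z,z')$.

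Write $Q_j=q_k(r_j)$ and $s_j=\prod_{i<j}(1-Q_i)$. The derivative of the vector $(s_jQ_j)_j$ with respect to $Q_i$ has $\ell^1$ norm at most $2s_i$. Moreover, $|q_k'|\le16\log(M+1)(q_k+1/M)/\ell_k$. Since $\sum_i2s_i(Q_i+1/M)\le4$, integrating gives (6).

Now work on the set of arrivals, where $\sum_jp_{kj}=1$. We use the following observation.

> If the functions $b_j$ are $L$-Lipschitz, and $b_j\in[0,\ell_k]$ wherever $p_{kj}>0$, then $\sum_jp_{kj}b_j$ is $(L+\kappa)$-Lipschitz.

Indeed, replacing $b_j$ by $[b_j]_0^{\ell_k}$ does not change the sum. The difference between its values at $z$ and $z'$ is then at most
$$\sum_jp_{kj}(z)|b_j(z)-b_j(z')|+\ell_k\sum_j|p_{kj}(z)-p_{kj}(z')|\le(L+\kappa)\rho(z,z').$$

Let $\bar a^f_k=[\Phi^f-\ell_k/2]_0^{1-\ell_k}$, which is 1-Lipschitz. By (4), the observation applies to $b_j=a^f_{kj}-\bar a^f_k$ with $L=2$. So $S^f_k$ is $(3+\kappa)$-Lipschitz.

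By (5), the observation also applies to $b_j=\langle w_j,a_{kj}-S_{k-1}\rangle$ with $L=4+\kappa$. Summing over $k$, the decisions have Lipschitz constant at most $K(4+2\kappa)\le1/\lambda$ with respect to $\rho=\lambda d$. ∎

The weights of an odd epoch are chosen before the epoch is seen. The next lemma shows that little is settled in any one such epoch.

**Lemma A.5.** *Let $\bar m_j=\int m_j\,d\mu$. Then $\mathbb E\sum_{j\ \mathrm{odd}}\bar m_j^2\le2/n$.*

*Proof.* Fix the arrivals. Consider an extra independent clock that observes the process without affecting it. Condition on the epochs and on its input $Z$ and scale $k$, and write $Q_j=q_k(\rho(Z,E_j))$. The clock first rings in $E_{2i-1}$ with probability
$$Q_{2i-1}\prod_{i'<i}\big(1-\max\{Q_{2i'-1},Q_{2i'}\}\big).$$
For $k\le K$, this is at least $p_{k,2i-1}(Z)$. So, given the epochs, an observer first rings in the odd epoch $E_j$ with probability at least $\bar m_j$. It therefore suffices to bound the probability that two independent observers first ring in the same odd epoch.

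Take $n+2$ i.i.d. clocks. For distinct clocks $a,b$, build the epochs from the other $n$. Let $\mathcal A_{ab}$ be the event that $a$ and $b$ first ring in the same odd epoch, with $a$ no later than $b$.

Fix $a$, and consider the process driven by all the clocks except $a$. On $\mathcal A_{ab}$, it agrees with the process that omits both $a$ and $b$ until $b$ rings. Thus $b$ is the only driving clock that rings in the round in which the observer $a$ first rings. This identifies $b$, so the events $\mathcal A_{ab}$, $b\ne a$, are disjoint. By symmetry, each has probability at most $1/(n+1)$. Adding the two orders of the observers completes the proof. ∎

*Proof of Theorem 3.3.* Fairness is Lemma A.4. For the error, we use $|u-y|=y+(1-2y)u$.

Let $\alpha_j=\#\{t:j(t)=j\}/T$, so that $\alpha_j\le2/n$ and $\sum_j\alpha_j=1$. Lemma A.3 gives $|V_t^f|\le1$, and hence
$$\|A_j(z)\|_\infty\le m_j(z)+\alpha_j,\qquad\sum_j\|A_j(z)\|_\infty\le2.\tag{7}$$
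We also use that the softmax map is 1-Lipschitz from $\ell^\infty$ to $\ell^1$. Indeed, its derivative at $W$ in direction $\xi$ has norm $\sum_fW^f|\xi^f-\langle W,\xi\rangle|\le\|\xi\|_\infty$.

*Step 1: a predictable rule.* The function
$$\pi_t=\sum_{j<j(t)}\langle w_j,D_j\rangle+\langle w_{j(t)},V_t\rangle$$
is determined before $x_t$ arrives, and $\frac1T\sum_t\pi_t=\sum_j\langle w_j,A_j\rangle$.

By Lemma A.3, $|u_t-\pi_t(x_t)|\le\ell_K$ if $x_t$ is not special. For the special arrival of round $i$, the bound is $\ell_K+\|w_{2i}-w_{2i-1}\|_1$. By (7),
$$\sum_i\|w_{2i}-w_{2i-1}\|_1\le\beta\sum_j\|L_j\|_\infty\le2\beta.$$
Let $(X,Y)\sim P$ be independent of everything else. Since $\ell_K\le1/n$ and $T\ge n$,
$$R_T\le\mathbb EY+\mathbb E\Big[(1-2Y)\sum_j\langle w_j,A_j(X)\rangle\Big]+\frac{1+2\beta}{n}.\tag{8}$$

*Step 2: stability.* The functions $A_j$ depend only on the arrivals and the clocks, so we may condition on them. By (7), replacing one labeled example changes every partial sum of the $L_j$ by at most $4/n$ in $\ell^\infty$. It therefore changes every $w_j$ by at most $4\beta/n$ in $\ell^1$, and $\sum_j\langle w_j,A_j(z)\rangle$ by at most $8\beta/n$. Exchanging $(X,Y)$ with each labeled example in turn gives
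$$\mathbb E\Big[(1-2Y)\sum_j\langle w_j,A_j(X)\rangle\Big]\le\mathbb E\sum_j\langle w_j,L_j\rangle+\frac{8\beta}{n}.\tag{9}$$

*Step 3: regret.* Let
$$\Psi_j=-\frac1\beta\log\Big(\frac1{|\mathcal F|}\sum_fe^{-\beta\sum_{i\le j}L_i^f}\Big).$$
Then
$$\Psi_j-\Psi_{j-1}=-\frac1\beta\log\langle W_{j-1},e^{-\beta L_j}\rangle=\frac1\beta\log\langle W_j,e^{\beta L_j}\rangle.$$
For odd $j$, Hoeffding's lemma bounds the middle expression below by $\langle w_j,L_j\rangle-\frac\beta2\|L_j\|_\infty^2$. For even $j$, Jensen's inequality bounds the last expression below by $\langle w_j,L_j\rangle$. So for every $f\in\mathcal F$,
$$\sum_j\langle w_j,L_j\rangle\le\sum_jL^f_j+\frac{\log|\mathcal F|}{\beta}+\frac\beta2\sum_{j\ \mathrm{odd}}\|L_j\|_\infty^2.\tag{10}$$

Let $\hat m_j=\frac1n\sum_im_j(X_i)$. Given the epochs, $\mathbb E\hat m_j^2\le\bar m_j^2+\bar m_j/n$. By (7) and Lemma A.5,
$$\mathbb E\sum_{j\ \mathrm{odd}}\|L_j\|_\infty^2\le2\,\mathbb E\sum_{j\ \mathrm{odd}}(\hat m_j^2+\alpha_j^2)\le\frac{10}{n}.\tag{11}$$

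*Step 4: the benchmark.* By definition, $\sum_jA^f_j=\frac1T\sum_tf_{t-1}$. A $\lambda$-fair $h$ is almost surely 1-Lipschitz on the arrivals with respect to $\rho$. Applying Lemma A.1 given the unordered arrivals,
$$\mathbb E\sum_jL_j^f=\mathbb E\,\frac1T\sum_t(1-2y_t)f_{t-1}(x_t)\le R(h)-\mathbb EY+\|f-h\|_{L^1(\mu)}.\tag{12}$$

Combining (8)–(12),
$$R_T-R(h)-\|f-h\|_{L^1(\mu)}\le\frac{\log|\mathcal F|}{\beta}+\frac{15\beta+1}{n}\le17\sqrt{\frac{\log|\mathcal F|}{n}}.$$
Since $1/\lambda=O(\log^2n)$, this proves the theorem. ∎

### A.3 Lower bounds

The decisions of an exactly fair policy extend to a 1-Lipschitz function $U$ with values in $[0,1]$, by the formula for $g_T$. The policy's average loss is the empirical error of $U$ on the arrivals. In both proofs we draw $P$ at random and bound the average excess error from below. Some fixed $P$ then attains the bound.

*Proof of Theorem 3.1(b).* The term $\sqrt{m/n}$ is classical. Take $m$ equally likely points at mutual distance 1, and all $2^m$ binary models. Let $\mathbb P(Y=1\mid x)=\frac12\pm a$ with independent random signs, where $a=c\min\{1,\sqrt{m/n}\}$. The arrivals carry no information about the signs. Flipping one sign changes the law of the sample by $O(na^2/m)$ in Kullback–Leibler divergence. By Pinsker's inequality, the excess error is $\Omega(a)$.

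We may therefore assume that $m\le n$ and $T\ge C_0n$ for a large constant $C_0$. It remains to prove the bound $c\min\{1,mT/n^2\}$. Put
$$\omega=\min\{1/m,\ c_0T/n^2\},\qquad N=\lfloor10^{-5}\omega T\rfloor.$$
By taking $c_0$ small and then $C_0$ large, we make $(1+\omega^2n^2)/N$ smaller than any prescribed constant.

*The instance.* A *block* has a hub $o$ with label 0, and leaves $(i,\sigma)\in[N]\times\{0,1\}$ with label $\sigma$. The hub is at distance $1/2$ from each leaf, and $d((i,\sigma),(i',\sigma'))=\mathbf 1\{i\ne i'\}$. Take $m$ blocks and one extra point with label 0, all at mutual distance 1. Each block has mass $\omega$, and the extra point has the remaining mass.

Within a block, the hub has probability $1/5$. Otherwise $i$ is uniform, and $\sigma$ depends on the type of the block. The types are independent and uniform on two possibilities.

- In a *split* block, $\sigma=\sigma_i$ for independent uniform bits $\sigma_1,\dots,\sigma_N$ fixed in advance. The benchmark is $1/2$ at the hub and $\sigma$ at $(i,\sigma)$. Its error on the block is $\omega/10$.
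- In a *mixed* block, $\sigma$ is a fresh uniform bit. The benchmark is 0, and its error on the block is $2\omega/5$.

The class consists of the $2^m$ combinations of these rules, each equal to 0 at the extra point. The combination that matches the types is fair.

*One block.* Let $s=U(o)$. The block's contributions to the average loss and to $R(U)$ differ by at most the $\ell^1$ distance between the empirical and true masses of its points. This distance has expectation at most $\sqrt{(2N+1)\omega/T}\le\omega/100$.

In a mixed block, $U(i,0)=U(i,1)$, so the excess error of $U$ is $\omega s/5$. In a split block, $U\le s+1/2$ on the leaves. With $\bar\sigma=\frac1N\sum_i\sigma_i$, the excess error of $U$ is at least
$$\omega\Big(\frac s5+\frac45\bar\sigma\Big(\frac12-s\Big)-\frac1{10}\Big)\ge\omega\Big(\frac1{10}-\frac s5-\frac25\Big|\bar\sigma-\frac12\Big|\Big).$$

The two types can be coupled so that all observations agree until an index $i$ of this block is repeated. The value $s$ is fixed when the hub first arrives. The number of leaves of the block seen by then is at most a $\mathrm{Bin}(n,4\omega/5)$ variable plus a geometric variable of mean 4. So a repetition by then has probability $O((1+\omega^2n^2)/N)$. The hub fails to arrive with probability at most $e^{-\omega T/5}$.

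For suitable constants, $\mathbb Es$ therefore differs by at most $1/100$ between the two types, and $\mathbb E|\bar\sigma-\frac12|\le1/100$. Averaging over the types, the block contributes at least $\omega/40$ to the expected excess error. The extra point contributes a nonnegative amount, so the total is at least $m\omega/40$. ∎

*Proof of Theorem 3.4.* Let $K=\lceil8/\lambda\rceil$ and $\ell_k=2^{-k}$. Let $N_1,\dots,N_K$ be even integers, chosen below.

*The space.* We build a graph together with a family of *segments*, which are ordered pairs of adjacent vertices. At depth 0 there is one segment, whose endpoints are joined by an edge of length 1.

For each segment $(a,b)$ of depth $k-1$ and each $i\in[N_k]$, create a vertex $v$. Join it to $a$ and $b$ by edges of length $\ell_k$. The child segment indexed by $(i,1)$ is $(a,v)$, and the child indexed by $(i,0)$ is $(v,b)$. Segments of depth $k$ thus correspond to words $(i_1,\sigma_1,\dots,i_k,\sigma_k)$.

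Let $\mathcal X$ be the set of words of depths $1,\dots,K$. A word sits at the vertex created in its last step, and its label is its last bit. Let $d$ be the shortest-path distance between the corresponding vertices. We extend $U$ to a 1-Lipschitz function on all vertices.

*The distributions.* Draw independent secrets $s_j:[N_j]\to\{0,1\}$, each uniform among the functions that take both values equally often. In *world $k$*, a word has depth $j$ with probability $4^j/Z$, where $Z=\sum_{j=1}^K4^j$. Its indices $i_l$ are independent and uniform. Its bits are $\sigma_l=s_l(i_l)$ for $l\le k$, and fresh uniform bits for $l>k$.

*The models.* To define $h_k$ at a word, give both root vertices the value $1/2$ and follow the word. Give each new vertex the average of the values at the endpoints of its parent segment. At step $k$ only, add $\lambda\ell_k(2\sigma_k-1)$. The class is $\{h_1,\dots,h_K\}$.

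Using $s_k(i_k)$ in place of $\sigma_k$ defines a function on the whole graph that is $\lambda$-Lipschitz along every edge. This function agrees with $h_k$ on the support of world $k$, so $h_k$ is $\lambda$-fair there. Its error is $\frac12-\lambda\ell_k$ at depth $k$ and $\frac12$ at every other depth. Thus, in world $k$,
$$R(h_k)=\frac12-\frac{2^k\lambda}{Z}.$$

*Accuracy uses up slope.* For a random word of depth $j$, let $\theta_j=\mathbb E[(2\sigma_j-1)U]/\ell_j$, with $U$ and the secrets held fixed. The error of $U$ at depth $j$ is $\frac12-\ell_j\theta_j$. In world $k$, we have $\theta_j=0$ for $j>k$, because the last bit is independent of the vertex. Hence
$$R(U)-R(h_k)=\frac{2^k}{Z}\Big(\lambda-\sum_{j\le k}2^{j-k}\theta_j\Big).\tag{13}$$

Let $\Delta_j$ be the mean of $(U(b)-U(a))/\ell_j$ over the segment $(a,b)$ of a random word of depth $j$. Given the parent segment, $\sigma_j$ is a uniform bit. The definition of the children therefore gives $\Delta_j=\Delta_{j-1}+\theta_j$. Since $|\Delta_j|\le1$,
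$$\sum_{j\le K}\theta_j\le2.\tag{14}$$

Let $\bar\theta_j$ be the expectation of $\theta_j$ in world $K$, and put $G_k=\sum_{j\le k}2^{j-k}\bar\theta_j$. Then
$$\sum_{j\le K}\bar\theta_j=G_K+\frac12\sum_{k<K}G_k.$$
If every $G_k$ exceeded $\lambda/2$, this sum would exceed $K\lambda/4\ge2$, contradicting (14). So $G_k\le\lambda/2$ for some $k$.

*The worlds look alike when the decisions are made.* Fix $\delta>0$. Choose $N_1=2$, and then $t_1,N_2,t_2,\dots$ in turn, with the $t_j$ increasing, as follows.

- Take $t_j$ so large that, in every world $k'\ge j$, all words of depth at most $j$ in the support arrive by time $t_j$ with probability at least $1-\delta$. This requirement involves only $K$ and $N_1,\dots,N_j$.
- Take $N_{j+1}$ so large that $n+t_j$ draws of $(i,s_{j+1}(i))$ are within $\delta/K$ in total variation of draws with fresh uniform bits. This is possible because, for a fixed number of draws, the distance tends to zero as $N_{j+1}\to\infty$.

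The joint law of $s_1,\dots,s_k$, the training sample and the first $t_k$ arrivals then differs by at most $\delta$ between worlds $k$ and $K$. With probability at least $1-\delta$, these data and the policy's randomness determine $\theta_1,\dots,\theta_k$. Since $|\theta_j|\le2^K$, the expectation of $\theta_j$ in world $k$ is $\bar\theta_j+O(2^K\delta)$ for every $j\le k$. This holds uniformly over policies and over $T\ge t_K$.

Finally, $\mathcal X$ is finite. So for $T\ge T_0$ with $T_0\ge t_K$ large, we have $|R_T-\mathbb ER(U)|\le\delta$, uniformly over policies. By (13), the excess error in world $k$ is at least $\lambda/Z-O(2^K\delta)$. We have $Z<\frac43\cdot4^K$ and $K\le9/\lambda$. For small $\delta$, the excess error is therefore at least
$$\frac\lambda2\,4^{-9/\lambda}\ge e^{-14/\lambda}.\qquad∎$$
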